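\documentclass[letterpaper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{remark}
\newtheorem*{notation}{Notation}
\newcommand{\N}{\mathbf{N}}
\newcommand{\sall}{s_{\mathrm{all}}}
\newcommand{\sfair}{s_{\mathrm{fair}}}

\title{Population-Induced Phase Transitions in Terminating Chemical Reaction Networks, With and Without Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lathrop, Lutz, Lutz, Potter, and Riley built a chemical reaction network whose final color changes at two population thresholds on all fair trajectories, and they asked whether fairness can be dropped. We show that it can, for every finite set of thresholds, and we determine the cost. Our networks start from a single species, have two reactants and two products per reaction, and must terminate. For $k$ thresholds of size at most $t$, let $K=k\log(4t/k)$. In the worst case, the number of species needed is $\Theta(\log t+\sqrt{K/\log K})$ on all trajectories and $\Theta(\log t+K^{1/4})$ on fair trajectories. In both settings, a last threshold at $t$ requires at least $\log_2t-\log_2\log_2t-1$ species.
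\end{abstract}

\section{Introduction}

A molecular program is usually tested at one scale and run at another. Model checkers and simulators handle small populations, differential equations describe a limit of large populations, and experiments take place in between. It therefore matters how strongly the outcome of a small chemical reaction network can depend on its population alone.

Lathrop, Lutz, Lutz, Potter, and Riley \cite{LLLPR} showed that the dependence can be drastic. Their network $\N_2$ has $n+3$ species and starts with $p$ identical molecules. Their main theorem says that it ends with nearly all molecules of a red species $R$ if $2^m\le p<2^n$, and with nearly all molecules of a blue species $B$ otherwise. For $p\ge 2^n$ this holds only on \emph{fair} trajectories, because $\N_2$ can pass a molecule back and forth between the two colors forever. Their paper closes by asking whether some network has these coupled phase transitions on \emph{all} trajectories.

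Here we answer that question and a broader one. Given any finite set of thresholds, can a network change color at exactly those populations on all trajectories? If so, how many species does it need, and how many can fairness save? As in \cite{LLLPR}, our networks start from one species, have two reactants and two products in each reaction, and are required to terminate.

After fixing terminology in Section~\ref{sec:crn}, we present in Section~\ref{sec:coupled} a network $\N_3$ with $n+2m+2$ species. It stops after at most $4p$ reactions on every trajectory, and its final counts of $B$ and $R$ are exactly those in the main theorem of \cite{LLLPR}. The idea is to recolor molecules by running a binary counter backward.

Sections~\ref{sec:arbitrary} and~\ref{sec:optimal} treat arbitrary thresholds. Suppose that there are at most $k$ of them, none larger than $t$, and let $K=k\log(4t/k)$, where logarithms are base 2. Our main result, Theorem~\ref{thm:main}, says that the number of species needed in the worst case is
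\begin{enumerate}
\item $\Theta\big(\log t+\sqrt{K/\log K}\big)$ if the network must work on all trajectories, and
\item $\Theta\big(\log t+K^{1/4}\big)$ if it need only work on fair trajectories.
\end{enumerate}
In the networks attaining these bounds, all but $O(\log t)$ molecules end up with the prescribed color. Thus $O(n)$ species, which give $\N_2$ two thresholds at powers of two on fair trajectories, suffice for any $n\log n$ thresholds up to $2^n$ on all trajectories. For a completely arbitrary pattern of colors up to $t$, on the other hand, giving up fairness raises the worst-case cost from $\Theta(t^{1/4})$ to $\Theta(\sqrt{t/\log t})$. We also prove that, if a terminating network with $s$ species has finitely many thresholds, then the last is at most $(s+1)2^{s+1}$. The number of species in $\N_2$ is therefore within $\log n+4$ of the minimum.

The closest work on termination along all trajectories is that of Doty and Heckmann \cite{DH}. Using linear potential functions, they showed that leaderless population protocols with this property, in which all species vote, decide only eventually constant predicates. This makes finite sets of thresholds the natural setting for our question. Under fairness, Blondin, Esparza, and Jaax \cite{BEJ} decided a single threshold $t$ with $O(\log t)$ species. They also gave a counting argument, in the tradition of Shannon \cite{Sha}, which we reuse for the exponent $1/4$. Later constructions \cite{BEGHJ,CGHE} use a number of species polynomial in the length of a quantifier-free Presburger formula. We borrow from \cite{BEGHJ} the separate treatment of small and large populations, and from Czerner \cite{Cze} the use of a sequential program that is restarted during a leader election. Luchsinger, Doty, and Soloveichik \cite{LDS} packed $K$ bits into $O(K/\log K)$ \emph{reactions} of a network with an initial leader and unpacked them by simulating a Turing machine. Our encoding is in the same spirit, but it economizes on species, has no leader, and in case 1 cannot rely on fairness.

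Our bound on the last threshold follows the pumping method of Czerner, Esparza, and Leroux \cite{CEL}. Bankhamer et al.\ \cite{Ban} recently refined that method, pumping the species that occur at least twice, to obtain an $\Omega(\log t)$ bound under weakly fair schedulers. The outline of our argument and the order of magnitude $\log t$ should be credited to these papers. What we add are a determinant estimate and a schedule that give the optimal leading constant for terminating networks. Kozachinskiy \cite{Koz} obtained that constant for a different class, the 1-aware protocols. Some hypothesis such as termination is needed, since Czerner \cite{Cze} reaches doubly exponential thresholds with protocols whose output stabilizes although their reactions need not stop.

Section~\ref{sec:implications} describes what these results mean for verification.

\section{Chemical Reaction Networks}\label{sec:crn}

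We use the model of \cite{LLLPR}. A \emph{network} has finitely many species, among them an initial species and the \emph{colors} $B$ and $R$, and finitely many reactions $A_1+A_2\to A_3+A_4$. A \emph{state} is a vector of nonnegative integer counts of the species. We denote counts by lower-case letters and sometimes write a state as a formal sum of species. A reaction is \emph{enabled} if the state contains its reactants (two molecules, if $A_1=A_2$), and a state is \emph{terminal} if it enables no reaction. We write $q\Rightarrow q'$ if a finite sequence of reactions leads from $q$ to $q'$. In that case $q+q''\Rightarrow q'+q''$ for every state $q''$.

The initial state for \emph{population} $p$ consists of $p$ molecules of the initial species. A \emph{trajectory} is a finite or infinite sequence of reactions from this state, and the states on trajectories are \emph{accessible}. A trajectory is \emph{terminal} if it ends in a terminal state, and \emph{full} if it is terminal or infinite. A full trajectory is \emph{fair} if, whenever it visits a state infinitely often, each reaction enabled there occurs from that state infinitely often. In particular, terminal trajectories are fair.

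\begin{lemma}[fair termination lemma \cite{LLLPR}]\label{lem:fair}
Fix a network and a population. If a terminal state can be reached from every accessible state, then every fair trajectory is terminal.
\end{lemma}

The converse also holds. Indeed, every finite trajectory extends to a fair one, by letting successive visits to each state cycle through the reactions enabled there.

A \emph{phase diagram} is an eventually constant function
\[c:\{3,4,5,\dots\}\to\{\text{blue},\text{red}\}.\]
Its \emph{thresholds} are the integers $p\ge4$ with $c(p)\ne c(p-1)$. A state is \emph{blue} if $b>0=r$ and \emph{red} if $r>0=b$. Its \emph{residue} is the number $p-b-r$ of uncolored molecules. A network \emph{realizes $c$ on all trajectories} if, for every $p\ge3$, every full trajectory is terminal and ends in a state of color $c(p)$. It \emph{realizes $c$ on fair trajectories} if the same holds for every fair trajectory. Our constructions have small residues, while our lower bounds assume nothing about residues. Rate constants play no role.

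\section{Coupled Phase Transitions on All Trajectories}\label{sec:coupled}

This section answers the question of \cite{LLLPR}. Fix $1\le m<n$. The network $\N_3$ has the $n+2m+2$ species
\[Z_0,\dots,Z_{m-1},\quad D_1,\dots,D_{m-1},\quad Y_0,\dots,Y_n,\quad B,\quad R,\]
of which $Z_0$ is initial. With $D_0$ as another name for $Y_0$, its reactions are
\begin{align*}
\zeta_i&\equiv Z_i+Z_i\to Z_{i+1}+B &&(0\le i<m-1),\\
\zeta_{m-1}&\equiv Z_{m-1}+Z_{m-1}\to D_{m-1}+D_{m-1},\\
\iota_{A,i}&\equiv A+Z_i\to A+D_i &&(A\in\{R,Y_n\},\ 0\le i<m),\\
\delta_i&\equiv D_i+B\to D_{i-1}+D_{i-1} &&(1\le i<m),\\
\eta_i&\equiv Y_i+Y_i\to Y_{\min(i+1,n)}+R &&(0\le i\le n),\\
\omega&\equiv Y_n+R\to Y_n+B.
\end{align*}
The $Z$ and $Y$ species are binary counters like the one in \cite{BEJ,LLLPR}. The first releases blue molecules. When it overflows, the $D$ species take it apart, absorbing exactly the blue molecules that it released. The second counter then counts the population again in red.

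\begin{lemma}\label{lem:rank}
Every trajectory of $\N_3$ has at most $4p$ reactions.
\end{lemma}
\begin{proof}
Give $B$, $R$, $Y_i$, $D_i$, and $Z_i$ the weights $0$, $1$, $2$, $3\cdot2^i-1$, and $3\cdot2^i+1$, respectively. This is consistent with $D_0=Y_0$. The total weight is initially $4p$, and each reaction lowers it.
\end{proof}

\begin{notation}
Let
\[V=\sum_{i=0}^{m-1}2^iz_i+\sum_{i=1}^{m-1}2^id_i+\sum_{i=0}^n2^iy_i .\]
Write $\llbracket\varphi\rrbracket\in\{0,1\}$ for the truth value of $\varphi$. As in \cite{LLLPR}, let $\varepsilon$ be $\llbracket p\ge2^n\rrbracket$ plus the number of 1s in the binary expansion of $p\bmod 2^n$.
\end{notation}

\begin{lemma}\label{lem:inv3}
If $\eta_n$ has occurred $e$ times and $\omega$ has occurred $e'$ times, then
\[V=p-2^ne\qquad\text{and}\qquad b=e'+\sum_{i=1}^{m-1}(2^i-1)(z_i+d_i).\]
\end{lemma}
\begin{proof}
Both equations hold initially. Only $\eta_n$ changes $V$, and it subtracts $2^n$. Both sides of the second equation rise by 1 under $\omega$ and under $\zeta_i$ for $i<m-1$, fall by 1 under each $\delta_i$, and are otherwise unchanged.
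\end{proof}

\begin{theorem}\label{thm:coupled}
For every $p\ge1$, every full trajectory of $\N_3$ terminates after at most $4p$ reactions in a state with
\[b=(p-\varepsilon)\llbracket p<2^m\text{ or }p\ge2^n\rrbracket,\qquad r=(p-\varepsilon)\llbracket 2^m\le p<2^n\rrbracket.\]
\end{theorem}
\begin{proof}
Termination is Lemma~\ref{lem:rank}. In the final state, each $z_i$ and $y_i$ is at most 1. Also $d_i=0$ for $i\ge1$, since otherwise $b>0$ by Lemma~\ref{lem:inv3} and $\delta_i$ is enabled.

If $p<2^m$, then $V\le p$ prevents $\zeta_{m-1}$ from occurring, so only $B$ and the $Z_i$ ever appear. The final $z_i$ are then the binary digits of $p$, whence $b=p-\varepsilon$ and $r=0$.

Let $p\ge2^m$. Then $\zeta_{m-1}$ has occurred, since otherwise the final state would have $p=V\le2^m-1$. After it occurs, the $D$ and $Y$ species contribute at least 2 to $V$. If no $\eta_i$ occurred, this contribution would never fall, and we would end with $y_0\ge2$. So some $\eta_i$ has produced an $R$. Only $\omega$ lowers $r$, and $y_n$ never returns to 0, so the final state contains $R$ or $Y_n$. Since the $\iota$-reactions are disabled, it contains no $Z_i$. By Lemma~\ref{lem:inv3}, $y_{n-1}\cdots y_0$ is now the binary expansion of $p\bmod2^n$.

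If $p<2^n$, then $Y_n$ never appears, so $e'=0$ and Lemma~\ref{lem:inv3} gives $b=0$. If $p\ge2^n$, then $y_n=1$, since otherwise $e=0$ and $p=V<2^n$. As $\omega$ is disabled, $r=0$. In either case exactly $\varepsilon$ molecules are uncolored.
\end{proof}

These are the counts of $B$ and $R$ in the main theorem of \cite{LLLPR}.\footnote{We refer to that theorem as stated. The displayed reactions in the arXiv version of \cite{LLLPR} let its reaction $\zeta_{m-1}$ release $B$, whereas the proof there needs it to release $R$.} In that theorem, the $\varepsilon$ uncolored molecules always belong to a single counter $Z_0,\dots,Z_n$, with $z_n=\llbracket p\ge2^n\rrbracket$ and $z_{n-1}\cdots z_0$ the binary expansion of $p\bmod2^n$. Call the resulting state $T_p$. Our use of different uncolored molecules cannot be avoided.

\begin{observation}
If $m\ge2$ and $n>m+1$, then no network terminates in $T_p$ on all full trajectories for every $p\ge1$.
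\end{observation}
\begin{proof}
In such a network $T_p+T_{p'}$ is accessible, so $T_p+T_{p'}\Rightarrow T_{p+p'}$. The net effect of $T_{2^m}+T_2\Rightarrow T_{2^m+2}$ is to turn one $B$ into $R$. The net effect of $T_{2^n}+T_{2^m}\Rightarrow T_{2^n+2^m}$ is to turn $2^m-1$ copies of $R$ into $B$. From the accessible state $T_{2^n}+T_{2^m}+(2^m-1)T_2$, run the first sequence $2^m-1$ times and then the second once. This is a cycle, so there is an infinite trajectory.
\end{proof}

\section{Arbitrary Phase Transitions}\label{sec:arbitrary}

This section realizes general phase diagrams in two steps. We first write a sequential program that determines the color when it runs alone and is given $p$ in binary. We then add reactions that create copies of the program, count the population, and merge the copies. Molecules are anonymous, so until the merging is complete the copies corrupt one another's data. Without fairness, the merging can be postponed for as long as any other reaction is enabled. The program must therefore stop even when it is corrupted.

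\subsection{Programs}

Fix an integer $S$ and a power of two $L$ with $4\le L<2^S$, and let $\nu=S-\log L$. A \emph{program} has \emph{registers} $0,\dots,h$, where $h\ge\nu$. Each register has finitely many values, numbered from 0, and a species $X_{j,v}$ represents the value $v$ in register $j$. Registers $0,\dots,\nu$ hold the input. Register 0 has $L$ values and place value $a_0=1$. For $1\le j\le\nu$, register $j$ has two values and place value $a_j=2^{j-1}L$. Together they can represent exactly the integers $0,\dots,2^S-1$.

A program also has finitely many \emph{labels} $\ell$, each with a species $Q_\ell$. The species of the start label is written $Q_*$. Each label is of one of three kinds.
\begin{enumerate}
\item An \emph{access} label is tied to a register $j$. For each value $v$ it has one or more reactions $Q_\ell+X_{j,v}\to Q_{\ell'}+X_{j,v'}$, with $v'=v$ if $j\le\nu$.
\item A \emph{paint} label has one reaction, either $Q_\ell+B\to Q_{\ell'}+R$ or $Q_\ell+R\to Q_{\ell'}+B$.
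\item A \emph{halt} label has no reaction.
\end{enumerate}
The \emph{size} of the program is the number of its $Q$ and $X$ species.

A state of population $p$, with $L\le p<2^S$, is \emph{clean} if it consists of one $Q_*$, one molecule for each register, and any mixture of $B$ and $R$, and if its input registers represent $p$. The other registers may have any values. A program is \emph{correct for $c$} if, when only its own reactions are run from any clean state, a terminal state always remains reachable, and no reachable terminal state contains the color opposite to $c(p)$. A program is \emph{bounded} if no state whatsoever admits an infinite sequence of its reactions, even when $B$ and $R$ molecules may be recolored at will between reactions.

By a \emph{machine} we mean a deterministic Turing machine with the following conventions. It is given an $S$-bit integer, leading zeros allowed, on $S$ tape cells whose ends are marked. It moves its head at every ordinary step and never leaves these cells, which may have any fixed number of tracks. It also has an oracle $y\in\{0,1\}^*$. To query it, the machine writes an index $0\le i<|y|$ in binary on a designated track and enters a query state with its head on the first cell. It then continues in one of two answer states, according to the bit $y_i$. We say that $M^y$ \emph{computes $c$ on $S$ bits} if it halts with output $c(p)$ on every $S$-bit input $p\ge3$.

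\begin{lemma}\label{lem:program}
For every machine $M$ there is a constant $\kappa$ with the following property. If $2\le|y|\le2^S$ and $M^y$ computes $c$ on $S$ bits, then for every $L$ as above there are
\begin{enumerate}
\item a bounded program of size $O\big(S+L+\sqrt{|y|/\log|y|}\big)$, and
\item a program of size $O\big(S+L+|y|^{1/4}\big)$,
\end{enumerate}
each correct for $c$ and each with at most $\kappa S$ registers. The implied constants depend only on $M$.
\end{lemma}
\begin{proof}
We use one register for each tape cell and one register $W$ with values in $\{0,1\}^g$, where $g\le S$ is chosen below. A program can read $g$ specified bits into its label with $O(2^g)$ labels, one for each prefix read so far. Likewise, with one label for each remaining suffix, it can write out a remembered $g$-bit string or compare it with $g$ bits on the tape.

Both programs begin by copying the input to the tape, overwriting every cell. This takes $O(L)$ labels for register 0 and $O(S)$ labels for the rest. They then simulate $M$, with one access label for each pair of a machine state and a head position. When $M$ outputs a color, they go to a paint label that produces this color and is its own successor. Accesses that cannot arise from a clean state lead to a halt label. It remains to implement the queries and, in part 1, to ensure boundedness. We pad $y$ and its indices with zeros as needed.

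\emph{Queries in part 2.} Let $g=\lceil(\log|y|)/4\rceil$, so that $2^g\le2|y|^{1/4}$. Split the index into four $g$-bit strings $\alpha\beta\gamma\theta$. Read $\alpha$ and store it in $W$. Read $\beta$ into the label, and access $W$. For the value $\alpha$, this access has one reaction for \emph{each} pair $\gamma',\theta'\in\{0,1\}^g$. That reaction writes $\theta'$ into $W$ and moves to a label remembering only $\gamma'$ and the bit $y_{\alpha\beta\gamma'\theta'}$. Keeping this bit in the label, compare $\gamma'$ with $\gamma$ on the tape. Then read $\theta'$ from $W$ and compare it with $\theta$. If both comparisons succeed, go to the answer state given by the bit. Otherwise begin the query again. This uses $O(2^g)$ labels. The answer is always right, and from every point the query can be completed. Hence the program is correct, which proves part 2.

\emph{Queries in part 1.} Let $g$ be the least positive integer with
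\[2^{2g+\lfloor\log g\rfloor}\ge|y|.\]
Then $g\ge(\log|y|)/3$. If $g\ge2$, minimality gives $(g-1)4^{g-1}<2|y|$. Hence $4^g=O(|y|/\log|y|)$. Split the index as $\alpha\beta\gamma$, where $\alpha$ and $\beta$ have $g$ bits and $\gamma$ has $\lfloor\log g\rfloor$ bits. Store $\alpha$ in $W$ and read $\beta$ into the label. In one access, replace $\alpha$ by a $g$-bit string that lists $y_{\alpha\beta\gamma'}$ for all $\gamma'$, and forget $\beta$. Then read $\gamma$ into the label, and access $W$ to select the answer. This also uses $O(2^g)$ labels.

The resulting program has just one full run from each clean state. The machine halts within $2^{O(S)}$ steps, each step costs $O(S)$ reactions, and fewer than $2^S$ molecules are painted. So the run has fewer than $2^H$ reactions for some integer $H=O(S)$ that depends only on $M$ and $S$.

\emph{The clock in part 1.} Call the labels defined so far \emph{old}. Add $H$ binary \emph{clock} registers, and a register $J$ whose values are the old labels. In every old reaction, replace the product $Q_\ell$ by $Q_{\mathrm{save}(\ell)}$. Add the following labels.
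\begin{itemize}
\item The labels $\mathrm{set}_1,\dots,\mathrm{set}_H$ write 1 into the clock registers in turn and then lead to the old start label. The new start label is $\mathrm{set}_1$.
\item The label $\mathrm{save}(\ell)$ writes $\ell$ into $J$ and leads to $\mathrm{dec}_1$.
\item For $1\le i\le H$, the label $\mathrm{dec}_i$ flips clock register $i$. It leads to $\mathrm{resume}$ if it read 1 and to $\mathrm{dec}_{i+1}$ if it read 0. The label $\mathrm{dec}_{H+1}$ halts.
\item The label $\mathrm{resume}$ reads $J$ and leads to the old label stored there.
\end{itemize}
From a clean state, the clock is set to $2^H-1$ and is decremented once per old reaction. It never underflows, so the program is correct. It has the stated size and $O(S)$ registers.

Now consider an infinite sequence of its reactions from an arbitrary state, with recoloring allowed. The number of molecules is finite, and every cycle of labels passes through $\mathrm{dec}_1$. So $\mathrm{dec}_1$ is executed infinitely often. The $\mathrm{set}$ labels lie on no cycle, so they are executed finitely often. Let $i\le H$ be greatest such that $\mathrm{dec}_i$ is executed infinitely often. Then $\mathrm{dec}_{i+1}$ is left only finitely often, hence entered only finitely often. So from some point on, each execution of $\mathrm{dec}_i$ changes a molecule of clock register $i$ from 1 to 0, and nothing changes one back. This is impossible, so the program is bounded.
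\end{proof}

\subsection{Running a Program Without a Leader}

Let $c$ be a phase diagram that is blue for all $p\ge2^S$, and set $c(1)=c(2)=\text{blue}$. Let $P$ be a program with $h+4<L$. The network $\N(P)$ has the species of $P$, the two colors, and the following $O(L)$ further species:
\begin{itemize}
\item \emph{tallies} $U_1,\dots,U_{L-1}$, of which $U_1$ is the initial species;
\item \emph{builders} $I_0,\dots,I_h$, which create a set of registers;
\item \emph{erasers} $E_0,\dots,E_h$, which remove a set of registers;
\item \emph{carries} $C_1,\dots,C_\nu$, and an overflow species $\Omega$;
\item \emph{flags} $F_0,\dots,F_L$, which restart the program and also paint small populations red.
\end{itemize}
Among products we use the abbreviations
\[U_0=B,\qquad I_{h+1}=Q_*,\qquad E_{h+1}=F_0,\qquad C_{\nu+1}=\Omega.\]
The reactions of $\N(P)$ are those of $P$ and the following \emph{service reactions}.
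\begin{align}
&U_i+U_j\to U_{i+j}+\begin{cases}F_L&\text{if $c(i+j)$ is red}\\B&\text{otherwise}\end{cases}\qquad(i+j<L)\tag{S1}\\
&U_i+U_j\to I_0+U_{i+j-L}\qquad(i+j\ge L)\tag{S2}\\
&I_j+A\to I_{j+1}+X_{j,\llbracket j=1\rrbracket}\qquad(\text{$A$ a color or a flag})\tag{S3}\\
&Q_\ell+Q_{\ell'}\to Q_*+E_0\tag{S4}\\
&E_j+X_{j,v}\to E_{j+1}+\begin{cases}U_v&\text{if }j=0\\C_j&\text{if $1\le j\le\nu$ and $v=1$}\\B&\text{otherwise}\end{cases}\tag{S5}\\
&U_i+X_{0,v}\to\begin{cases}X_{0,i+v}+F_0&\text{if }i+v<L\\X_{0,i+v-L}+C_1&\text{otherwise}\end{cases}\tag{S6}\\
&C_j+X_{j,0}\to X_{j,1}+F_0,\qquad C_j+X_{j,1}\to X_{j,0}+C_{j+1}\tag{S7}\\
&Q_\ell+F_i\to Q_*+B\tag{S8}\\
&F_i+B\to F_{i-1}+R\quad(i\ge1),\qquad F_i+F_j\to F_{\max(i,j)}+R\tag{S9}\\
&U_i+F_j\to U_i+B\qquad(c(i)\text{ blue})\tag{S10}\\
&\Omega+A\to\Omega+B\qquad(A\notin\{B,R\})\tag{S11}\\
&A+R\to A+B\qquad(\text{$A=\Omega$, or $A=U_i$ with $c(i)$ blue})\tag{S12}
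\end{align}

\begin{lemma}\label{lem:finite}
On every trajectory of $\N(P)$, reactions \textup{(S1)--(S11)} occur finitely often, and \textup{(S2)} occurs at most $p/L$ times.
\end{lemma}
\begin{proof}
The quantity $\sum_i iu_i+\sum_v vx_{0,v}$ starts at $p$, never rises, and falls by $L$ at (S2). This gives the bound on (S2). New builders come only from (S2), and (S3) advances a builder, so (S3) occurs finitely often. Only (S3) raises the number of $Q$ molecules, and (S4) lowers it, so (S4) occurs finitely often. New erasers come only from (S4), so the same holds for (S5).

Once (S2)--(S5) have ceased, consider the following nonnegative integers in turn. None can rise after the reactions on the earlier lines have ceased. Each is lowered by the reactions on its own line, which therefore cease as well.
\begin{center}
\begin{tabular}{ll}
the number of tallies & (S1), (S6)\\
the sum of $\nu+1-j$ over all carry molecules $C_j$ & (S7)\\
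the sum of $i+1$ over all flag molecules $F_i$ & (S8), (S9), (S10)\\
the number of uncolored molecules & (S11)
\end{tabular}
\end{center}
This accounts for all of (S1)--(S11).
\end{proof}

\begin{notation}
The \emph{worth} of a molecule is $i$ for $U_i$, $L$ for $I_0$ and $I_1$, $a_j$ for $C_j$, $a_jv$ for $X_{j,v}$ with $j\le\nu$, $2^S$ for $\Omega$, and 0 otherwise. Write $\#Q$ for the number of $Q$ molecules and $\#X_j$ for the number of molecules of register $j$. Similarly, $\#I_i$ and $\#E_i$ count builders and erasers.
\end{notation}

\begin{lemma}\label{lem:inv}
Up to and including the first state that contains $\Omega$, if there is one, the total worth is $p$, and
\begin{equation}\label{eq:regs}
\#X_j=\#Q+\sum_{j<i\le h}\#I_i+\sum_{0\le i\le j}\#E_i\qquad(0\le j\le h).
\end{equation}
\end{lemma}
\begin{proof}
Both statements hold initially, and (S11) has not yet occurred. Every other reaction preserves worth. For (S3) this uses $a_1=L$, and for the reactions of $P$ it uses the fact that they do not change the input registers. For a given $j$, both sides of \eqref{eq:regs} rise by 1 when $I_j$ advances, fall by 1 when $E_j$ advances, and are otherwise unchanged.
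\end{proof}

Call a state \emph{settled} if it enables no service reaction.

\begin{lemma}\label{lem:settled}
Let $q$ be an accessible settled state of $\N(P)$ with population $p\ge3$.
\begin{enumerate}
\item If $p<L$, then $q$ is terminal, has color $c(p)$, and has residue at most $2$.
\item If $L\le p<2^S$, then $q$ is reachable from a clean state by reactions of $P$ alone.
\item If $p\ge2^S$, then $q$ is the terminal state $\Omega+(p-1)B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a trajectory leading to $q$. By (S1) and (S2), $q$ has at most one tally. If (S2) has not occurred, then only tallies, flags, and colors have appeared, so this tally is $U_p$ and $p<L$. Together with Lemma~\ref{lem:finite}, this shows that (S2) has occurred if and only if $p\ge L$.

Let $p<L$. There is no $Q$ molecule, so $q$ is terminal. If $c(p)$ is blue, then (S10) and (S12) force $q=U_p+(p-1)B$. If $c(p)$ is red, then the last occurrence of (S1) produced $U_p+F_L$, and only (S9) has occurred since. The largest index of a flag falls, by at most 1, only when a $B$ is consumed. No $B$ is produced, and there were fewer than $L$ of them. So $q$ contains a flag $F_i$ with $i\ge1$, and (S9) forces $q=U_p+F_i+(p-2)R$. This proves part 1.

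Let $p\ge L$. If $\Omega$ has appeared, then $p\ge2^S$ by Lemma~\ref{lem:inv}. Since $\Omega$ never disappears, (S11) and (S12) then force $q=\Omega+(p-1)B$. Assume now that $\Omega$ has not appeared. It suffices to prove that $p<2^S$ and that the conclusion of part 2 holds.
\begin{enumerate}
\item[(a)] \emph{There is no builder in $q$.} Only (S2) raises the total number of builders, erasers, and $Q$ molecules, so this number is at most $p/L$. By \eqref{eq:regs}, there are at most $(h+1)p/L$ register molecules. Each carry is worth at least $L$, so there are at most $p/L$ carries. With the possible tally, these make at most $(h+4)p/L<p$ molecules. Hence $q$ contains a color or a flag, and a builder would enable (S3).
\item[(b)] \emph{There is no eraser in $q$.} By \eqref{eq:regs}, an eraser would enable (S5).
\item[(c)] \emph{There is exactly one $Q$ molecule in $q$.} After (S2) first occurs, there is always a builder or a $Q$ molecule. Now use (a) and (S4).
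\item[(d)] By \eqref{eq:regs}, each register has exactly one molecule in $q$. Since (S6), (S7), and (S8) are disabled, $q$ has no tally, carry, or flag. All the worth is thus in the input registers, so they represent $p$, and $p<2^S$.
\item[(e)] Let $q'$ be the state just after the last service reaction of the trajectory. The reactions of $P$ change neither the input registers nor any count mentioned in (a)--(d), so these statements also hold in $q'$. Among the service reactions not involving $\Omega$, all have a tally, builder, eraser, carry, or flag as a product, except for (S8) and the case $j=h$ of (S3). The last service reaction was therefore one of these two, and both produce $Q_*$. Hence $q'$ is clean.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{thm:compile}
Fix a machine $M$ and $0<\delta<1$. The following holds for all sufficiently large $S$. Let $c$ be a phase diagram that is blue for all $p\ge2^S$, and suppose that $M^y$ computes $c$ on $S$ bits, where $2\le|y|\le2^S$. Then $c$ is realized
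\begin{enumerate}
\item on all trajectories by a network with $O\big(S+\sqrt{|y|/\log|y|}\big)$ species, and
\item on fair trajectories by a network with $O\big(S+|y|^{1/4}\big)$ species.
\end{enumerate}
In both networks the final residue is $O(S)$ and is at most $\max\{2,\delta p\}$. All constants depend only on $M$ and $\delta$.
\end{theorem}
\begin{proof}
Let $L$ be the least power of two with $L\ge(\kappa S+4)/\delta$. Then $L=O(S)$, so $L<2^S$ for large $S$. Let $P$ be the program from the corresponding part of Lemma~\ref{lem:program}. Since $h+1\le\kappa S$, we have $h+4<\delta L$. Thus $\N(P)$ is defined, and it has the stated number of species.

Every accessible terminal state is settled, so Lemma~\ref{lem:settled} applies to it. In cases 1 and 3 of that lemma, it has color $c(p)$ and residue at most 2. In case 2 its residue is $h+2<\delta p$. It therefore contains a colored molecule, and by the correctness of $P$ it has color $c(p)$.

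It remains to prove termination. By Lemma~\ref{lem:finite}, an infinite trajectory eventually uses only (S12) and reactions of $P$. Since (S12) just turns an $R$ into a $B$, infinitely many of these are reactions of $P$. This is impossible if $P$ is bounded, which proves part 1.

For part 2, start at any accessible state and apply service reactions for as long as possible. By the preceding paragraph, we reach a settled state. In cases 1 and 3 of Lemma~\ref{lem:settled}, it is terminal. In case 2, the correctness of $P$ lets us continue to a state that enables no reaction of $P$. That state consists of one $Q$ molecule, register molecules, and colors, so it enables no service reaction either. Lemma~\ref{lem:fair} completes the proof.
\end{proof}

The thresholds here can be very numerous. For example, if $M$ performs trial division and ignores its oracle, we obtain a network with $O(n)$ species that, on all trajectories, turns red exactly when $p\ge3$ is a prime less than $2^n$.

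\section{The Number of Species}\label{sec:optimal}

This section proves two lower bounds and combines them with Theorem~\ref{thm:compile}. The first bound concerns the size of the last threshold. Following \cite{CEL,Ban}, we build a stock of all species and use it to absorb extra molecules without changing the final color.

In the next three lemmas, $\N$ is a network with $s$ species, each of which occurs in an accessible state for some population. Let $Z$ be its initial species. Write $\mathbf e_A\in\mathbb Z^s$ for the unit vector of a species $A$, and $\Delta_\rho\in\mathbb Z^s$ for the net effect of a reaction $\rho$. The first lemma is the usual doubling argument (compare \cite{Koz,CEL}).

\begin{lemma}\label{lem:stock}
If $H$ is a positive integer and $p\ge H2^s$, then some accessible state has at least $H$ molecules of every species.
\end{lemma}
\begin{proof}
List the species as $A_0=Z,A_1,\dots,A_{s-1}$, so that each $A_i$ with $i\ge1$ is a product of a reaction whose reactants come earlier. A partial list can always be extended, since otherwise no unlisted species could ever appear. By induction, $2^i$ molecules of $Z$ can produce an $A_i$, with each half producing one reactant. So $H(2^s-1)$ molecules suffice.
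\end{proof}

\begin{lemma}\label{lem:flow}
Let $T$ be an accessible state of population $p>s2^{s-1}$, and let $G$ be the set of species with count at least $2$ in $T$. There are an integer $d\ge1$ and integers $x_\rho\ge0$, at most $s$ of them nonzero, such that
\[D=d\,\mathbf e_Z+\sum_\rho x_\rho\Delta_\rho\]
is nonnegative and vanishes outside $G$.
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the cone generated by all the $\Delta_\rho$ and the vectors $-\mathbf e_A$ for $A\in G$. It suffices to show that $-\mathbf e_Z\in\mathcal C$. For then, by Carath\'eodory's theorem, $-\mathbf e_Z$ is a nonnegative combination of linearly independent generators. There are at most $s$ of these, the coefficients are rational, and we can clear denominators.

Suppose that $-\mathbf e_Z\notin\mathcal C$. By Farkas' lemma, the polyhedron
\[\{w\in\mathbb R^s\mid w_Z=1,\ \ w\cdot u\ge0\text{ for every generator }u\}\]
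is nonempty. A minimal face of it is an affine subspace defined by $w_Z=1$ and some of the equations $w\cdot u=0$. (See \cite[Chapters 7 and 8]{Sch} for these three facts.) Discard redundant equations, and add equations $w_A=0$ until the system is square and nonsingular. Its solution $w$ lies in the polyhedron. The right-hand side is a unit vector, so by Cramer's rule each $|w_A|$ is at most the absolute value of a minor of order $s-1$ of the integer coefficient matrix.

Call a vector \emph{simple} if it has at most one entry $1$, at most one entry $-1$, and no other nonzero entry. A square matrix with simple rows has determinant $0$ or $\pm1$. Indeed, either some row has at most one nonzero entry and we use induction, or every row sums to zero. Since reactions have two reactants and two products, each row of our minor is a sum of two simple vectors. By multilinearity, $|w_A|\le2^{s-1}$ for all $A$.

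Let $T'$ be $T$ with its entries in $G$ replaced by 0, so that $T'\in\{0,1\}^s$. Since $T-p\,\mathbf e_Z$ is a sum of vectors $\Delta_\rho$, we have $T'-p\,\mathbf e_Z\in\mathcal C$. Hence $p\le w\cdot T'\le s2^{s-1}$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:schedule}
Let $d$ and $D$ be as in Lemma~\ref{lem:flow}. If every count in the state $q$ is at least $2s+2$, then $q+d\,\mathbf e_Z\Rightarrow q+D$.
\end{lemma}
\begin{proof}
For $1\le i\le x_\rho$, schedule the $i$th occurrence of $\rho$ at time $i/x_\rho$, breaking ties arbitrarily. Just before an occurrence scheduled at time $\tau\in(0,1]$, each $\rho$ has occurred between $\tau x_\rho-1$ and $\tau x_\rho$ times. At most $s$ reactions are used, and each changes a count by at most 2. So each count is within $2s$ of the corresponding entry of
\[q+d\,\mathbf e_Z+\tau\sum_\rho x_\rho\Delta_\rho=q+(1-\tau)d\,\mathbf e_Z+\tau D\ge q.\]
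Every count is thus at least 2, and the scheduled reaction is enabled.
\end{proof}

\begin{theorem}\label{thm:last}
If a network with $s$ species realizes, on fair trajectories, a phase diagram whose last threshold is $t$, then
\[t\le(s+1)2^{s+1}.\]
In particular, $s\ge\log t-\log\log t-1$.
\end{theorem}
\begin{proof}
Delete the species that never occur, together with the reactions that need them. This only lowers $s$. Let $c$ be the diagram, and let $p\ge(2s+2)2^s$. By Lemma~\ref{lem:stock}, some accessible state $q$ has all counts at least $2s+2$. By the converse of Lemma~\ref{lem:fair}, $q\Rightarrow T$ for some terminal $T$, which has color $c(p)$. Take $d$ and $D$ from Lemma~\ref{lem:flow}. For every $j\ge0$, applying Lemma~\ref{lem:schedule} $j$ times gives
\[(p+jd)\,\mathbf e_Z\Rightarrow q+jd\,\mathbf e_Z\Rightarrow q+jD\Rightarrow T+jD.\]
Every species in $D$ already occurs at least twice in $T$. So $T+jD$ is terminal and contains the same species as $T$. Hence $c(p+jd)=c(p)$ for all $j$, and $c(p)$ is the eventual value of $c$. Since $c(t-1)$ is not the eventual value, $t-1<(s+1)2^{s+1}$.

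The last assertion is immediate if $s+1>\log t$. Otherwise it follows by taking logarithms.
\end{proof}

Thus a terminating network with the phase diagram of $\N_2$ needs at least $n-\log n-1$ species. The proof uses only that the verdict of a terminal state depends on which species are present. It therefore also applies to terminating leaderless protocols that give their output by consensus.

\begin{notation}
For integers $t\ge4$ and $1\le k\le t$, let $\mathcal D(t,k)$ be the set of phase diagrams with at most $k$ thresholds, all at most $t$. Let $\sall(t,k)$ be the least $s$ such that every diagram in $\mathcal D(t,k)$ is realized on all trajectories by a network with at most $s$ species. Define $\sfair(t,k)$ in the same way for fair trajectories. Let
\[K=k\log(4t/k).\]
This is increasing in $k$ on $[1,t]$, so $4\le K\le2t$.
\end{notation}

\begin{lemma}\label{lem:count}
$\sfair(t,k)=\Omega(K^{1/4})$ and $\sall(t,k)=\Omega\big(\sqrt{K/\log K}\big)$.
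\end{lemma}
\begin{proof}
Let $k'=\min(k,t-3)\ge k/4$. Choose $k'$ disjoint blocks in $\{4,\dots,t\}$, each of size $\lfloor(t-3)/k'\rfloor$, and place at most one threshold in each. Each block offers $u\ge\max\{2,t/(4k)\}$ choices, and $u^5\ge16u\ge4t/k$. Hence $\log|\mathcal D(t,k)|\ge K/20$.

A network realizes at most one diagram, and we may pad it with unused species. There are at most $s^32^{s^4}$ networks on a fixed set of $s$ species, including the choice of $B$, $R$, and the initial species. This gives the first bound.

Suppose that a network realizes $c$ on all trajectories. For each pair of reactants that has any reaction, keep exactly one. The terminal states do not change, so every full trajectory of the smaller network is a full trajectory of the original. The smaller network therefore realizes $c$ too. There are at most $s^3(s^2+1)^{s^2}$ networks of this kind. So $s=\sall(t,k)$ satisfies $s^2\log s=\Omega(K)$, which gives the second bound.
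\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Uniformly for $t\ge4$ and $1\le k\le t$, with $K=k\log(4t/k)$,
\[\sall(t,k)=\Theta\left(\log t+\sqrt{\frac{K}{\log K}}\right),\qquad \sfair(t,k)=\Theta\left(\log t+K^{1/4}\right).\]
For each fixed $0<\delta<1$, the upper bounds are attained, with constants depending on $\delta$, by networks whose final residue at population $p$ is $O(\log t)$ and is at most $\max\{2,\delta p\}$.
\end{theorem}
\begin{proof}
The lower bounds follow from Lemma~\ref{lem:count} and from Theorem~\ref{thm:last}, applied to a diagram whose only threshold is $t$.

For the upper bounds, let $c\in\mathcal D(t,k)$ have thresholds $t_1<\dots<t_j$, and let $t_0=0$. By exchanging the colors, we may assume that $c$ is eventually blue. Write each gap $t_i-t_{i-1}$ in binary with every bit doubled, follow it by $01$, and end the list with $10$. By the concavity of the logarithm and the monotonicity of $K$, this word has length at most
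\[2+2\sum_{i=1}^j\log\big(4(t_i-t_{i-1})\big)\le2K+2.\]
Pad it to a word $y$ of length $\lfloor2K\rfloor+2\le8t$.

Let $M$ be a machine that scans such a list through its oracle, adds up the gaps, and outputs blue exactly when an even number of thresholds exceed its input $p$. It stores $p$, a position in $y$, the current gap, the running sum, and a parity bit. When $S\ge\lceil\log t\rceil+3$, each of these fits on one track of $S$ cells. So $M$ is a single machine, independent of $c$, $t$, and $k$, and $M^y$ computes $c$ on $S$ bits. Apply Theorem~\ref{thm:compile} with $S=\max\{S_0,\lceil\log t\rceil+3\}$, where the constant $S_0$ is large enough for that theorem.
\end{proof}

For $t=2^n$, Theorem~\ref{thm:main} says that $O(n)$ species suffice for any $n\log n$ thresholds on all trajectories, and for any $n^3$ thresholds on fair trajectories. For $k=t$, it gives $\Theta(\sqrt{t/\log t})$ and $\Theta(t^{1/4})$, respectively. Fairness thus saves at most a constant factor when thresholds are few, and it yields a nearly quadratic saving when they are unrestricted.

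\section{Implications for Verification}\label{sec:implications}

The Isabelle verification of $\N_2$ in \cite{LLLPR} takes fairness as a hypothesis for large populations. A verification of $\N_3$ would need no such hypothesis, since its termination follows from one linear inequality per reaction. We have not mechanized our proofs.

Our upper bounds strengthen the warning of \cite{LLLPR} against extrapolating from one population to another. For any $p^*\ge3$, Theorem~\ref{thm:main} gives a network with $O(\log p^*)$ species that terminates on all trajectories, turns red at population $p^*$, and turns blue at every other population $p\ge3$. Checking the final color exhaustively at other populations, however close to $p^*$, will never reveal the red outcome.

Theorem~\ref{thm:last} offers some reassurance. Suppose that a network with $s$ species is known to realize some phase diagram on fair trajectories. Then its color at every population $p\ge(s+1)2^{s+1}$ is its limiting color. For example, the threshold $2^{67}$ used in \cite{LLLPR} cannot occur in such a network with fewer than 61 species. With $m=34$ and $n=67$, the network $\N_2$ has 70 species and $\N_3$ has 137.

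\section{Conclusion}

Every phase diagram can be realized without fairness, and we have determined the worst-case number of species, with and without fairness, up to constant factors. We have not tried to minimize other resources. The networks of Section~\ref{sec:arbitrary} have many more reactions than species, and they can be slow.

The leading constant remains open even for two thresholds. On fair trajectories, the phase diagram of $\N_2$ needs between $n-\log n-1$ and $n+3$ species. On all trajectories, our construction uses $n+2m+2$. When $m$ is proportional to $n$, can the final counts in Theorem~\ref{thm:coupled} be obtained on all trajectories with $n+o(n)$ species?

\begin{thebibliography}{99}

\bibitem{Ban} G.~Bankhamer, J.~Dallot, R.~Els\"asser, et al. State lower bounds for population protocols. arXiv:2612.31162, 2026.

\bibitem{BEGHJ} M.~Blondin, J.~Esparza, B.~Genest, M.~Helfrich, and S.~Jaax. Succinct population protocols for Presburger arithmetic. In \emph{STACS}, 2020. arXiv:1910.04600.

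\bibitem{BEJ} M.~Blondin, J.~Esparza, and S.~Jaax. Large flocks of small birds: on the minimal size of population protocols. In \emph{STACS}, 2018. arXiv:1801.00742.

\bibitem{Cze} P.~Czerner. Breaking through the $\Omega(n)$-space barrier: population protocols decide double-exponential thresholds. In \emph{DISC}, 2024. arXiv:2204.02115.

\bibitem{CEL} P.~Czerner, J.~Esparza, and J.~Leroux. Lower bounds on the state complexity of population protocols. \emph{Distributed Computing}, 2023. arXiv:2102.11619.

\bibitem{CGHE} P.~Czerner, R.~Guttenberg, M.~Helfrich, and J.~Esparza. Fast and succinct population protocols for Presburger arithmetic. \emph{Journal of Computer and System Sciences}, 2024.

\bibitem{DH} D.~Doty and B.~Heckmann. The computational power of discrete chemical reaction networks with bounded executions. In \emph{DISC}, 2024. arXiv:2405.08649.

\bibitem{Koz} A.~Kozachinskiy. New bounds for the flock-of-birds problem. arXiv:2110.12452, 2021.

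\bibitem{LLLPR} J.~I. Lathrop, J.~H. Lutz, R.~R. Lutz, H.~D. Potter, and M.~R. Riley. Population-induced phase transitions and the verification of chemical reaction networks. In \emph{DNA 26}, LIPIcs 174, pages 5:1--5:17, 2020. arXiv:1909.05390.

\bibitem{LDS} A.~Luchsinger, D.~Doty, and D.~Soloveichik. Optimal information encoding in chemical reaction networks. In \emph{DNA 29}, 2023. arXiv:2307.01939.

\bibitem{Sch} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{Sha} C.~E. Shannon. The synthesis of two-terminal switching circuits. \emph{Bell System Technical Journal}, 28:59--98, 1949.

\end{thebibliography}

\end{document}
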